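\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Fixed-time safe tracking of unknown pure-feedback systems:\\ when can every feasible initial state be served?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-time tracking with a prescribed accuracy is studied for an unknown $C^1$ pure-feedback system of any order whose first $m$ states are constrained and whose equations from the $m$th onward are coercive. A periodic transformation function is used to build a continuous model-free controller that needs no control directions. For $m=2$, time-varying bounds and a strictly trackable reference, the controller is safe and meets the deadline from every initial state from which some input could do so. For $m=3$, constant bounds and a nonsingular first equation, it is safe from every viable state and has an explicit fixed settling time, provided that the peak speed and acceleration of the reference are admissible, with a margin, at every output level. In both cases a high-gain parameter must pass a threshold that depends on the plant and on the feasibility margin. The restrictions on $m$ are sharp. For $m=3$ with time-varying bounds, and for every $m\ge4$ with constant bounds, there are feasible plants that no single causal controller keeps safe.
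\end{abstract}

\section{Introduction}

A settling time is most useful when it can be guaranteed before the initial state is known. Fixed-time stability provides such a guarantee \cite{APA,Pol}. It is usually obtained by driving the state faster when it is far from its target, which state constraints may forbid.

The plants considered here are \textbf{pure-feedback systems}, in which each state enters the preceding equation in a possibly nonaffine way. If only the tracking error is restricted, they can be controlled without a model by funnel or prescribed performance control \cite{IRS,BR}. Funnel controllers can also dispense with control directions \cite{BIR}. These designs rely on the freedom to make the intermediate states large.

Safety requirements remove that freedom. Barrier Lyapunov functions \cite{TGT} enforce state constraints under feasibility conditions on the virtual controls, and nonlinear transformation functions were introduced to avoid these conditions \cite{ZS}. Unified transformations cover constrained and free states together \cite{CWS}. Guo, Hu, Hao, \v{C}elikovsk\'y and Hu \cite{G} combined such a transformation with a fixed-time dynamic surface design; see also \cite{G2}. Their Theorem~3.3 asserts safety and a bounded tracking error in fixed time from every initial state inside the constraints. Some feasibility condition is nevertheless needed. Their own example has admissible initial states from which no input is safe (Example~\ref{ex1}). Similar gaps in barrier function designs are discussed in \cite{Kim}.

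The most that a controller can do is to succeed whenever some input, chosen with full knowledge of the plant, would succeed. For safety alone, the corresponding initial states form the viability kernel \cite{Aub}. The guarantees known to us use a weaker benchmark. Approximation-free designs with saturation give sufficient conditions in terms of known bounds \cite{MJ}. Safe learning certifies the states that are safe for all models consistent with the data \cite{ACST}. The closest result is that of Incremona, Rubagotti and Ferrara \cite{IRF}. Their sliding mode laws of orders one and two maximize the domain of attraction of a constrained integrator chain against the worst matched perturbation within known bounds.

This paper takes the feasible set of the actual, unknown plant as the benchmark. Two difficulties arise. Near the boundary of that set, almost all the available control authority must be used, although the value of the virtual control that delivers it is unknown. Moreover, the right action may depend on a part of the dynamics that has not yet been visited. The first difficulty can be overcome. Whether the second can be overcome depends on the \textbf{constraint depth} $m$, the index of the last constrained state.

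The contributions are the following. In 1) and 2), the order $n\ge m$ is arbitrary, the equations from the $m$th onward are coercive, and a parameter $\ep$ must be small enough for the plant and the feasibility margin.

1) For $m=2$, time-varying bounds and a strictly trackable reference, a model-free controller meets every deadline that can be met safely (Theorem~\ref{th1}). The first equation need not be monotone in $x_2$. For $n=2$, the structural assumptions on the plant are weaker than those of \cite{G}. The accuracy is prescribed, whereas the error bound of \cite{G} contains unknown quantities.

2) For $m=3$, constant bounds, a nonsingular first equation and a slow-motion condition, the same structure is safe from every viable state (Theorem~\ref{th2}). The settling time is explicit and independent of the initial state and of the accuracy.

3) No causal controller extends these results to $m\ge4$. For $m=3$, neither the constancy of the bounds nor the slow-motion condition can be dropped (Theorem~\ref{th3}).

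Section~\ref{s2} formulates the problem. Section~\ref{s3} contains the controller and the theorems, Section~\ref{s4} two examples, and Section~\ref{s5} the conclusions. The proofs are in the appendices.

\section{Preliminaries and problem formulation}\label{s2}

\subsection{Preliminaries}

Write $\bar x_i=(x_1,\dots,x_i)$ and $x_{n+1}=u$. The plant is
\begin{equation}\label{plant}
\dot x_i=f_i(\bar x_i,x_{i+1}),\quad i=1,\dots,n,\qquad y=x_1,
\end{equation}
where the $f_i$ are unknown $C^1$ functions and the state is measured. For some $m$ with $2\le m\le n$, the constraints are
\begin{equation}\label{con}
-h_{i1}(t)<x_i(t)<h_{i2}(t),\qquad i=1,\dots,m .
\end{equation}
The remaining states and the input are free. Put $I_i(t)=[-h_{i1}(t),h_{i2}(t)]$. Given a reference $y_d$, a deadline $T>0$ and an accuracy $\zeta>0$, the tracking requirement is
\begin{equation}\label{track}
|y(t)-y_d(t)|<\zeta\qquad\text{for all }t\ge T .
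\end{equation}

\begin{definition}
A trajectory, generated by a locally bounded measurable input, is \textbf{safe} if it exists and satisfies \eqref{con} for all $t\ge0$. An initial state is \textbf{viable} if a safe trajectory starts there, and \textbf{feasible} if a safe trajectory satisfying \eqref{track} starts there. A trajectory has \textbf{margin} $\delta$ on $[0,T]$ if $-h_{i1}+\delta\le x_i\le h_{i2}-\delta$ on $[0,T]$ for all $i\le m$.
\end{definition}

By compactness, every safe trajectory has a positive margin on $[0,T]$.

\begin{definition}
A \textbf{causal controller} is a rule that determines the input from the history of the state, and for which the closed loop has a unique maximal solution.
\end{definition}

\subsection{Problem formulation}

\begin{assumption}\label{a1}
The $h_{ij}$ are positive $C^1$ functions, bounded together with their derivatives, and $\inf_t(h_{m1}+h_{m2})>0$. The reference is $C^2$ and bounded, and $V_d=\sup|\dot y_d|$ and $A_d=\sup|\ddot y_d|$ are finite.
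\end{assumption}

\begin{assumption}[Coercivity]\label{a2}
For each $i=m,\dots,n$ there is an unknown sign $\varsigma_i$ such that $\varsigma_if_i(\bar x_i,w)\to\pm\infty$ as $w\to\pm\infty$, uniformly for $\bar x_i$ in compact sets.
\end{assumption}

For $m=n$, Assumption~\ref{a2} follows from the positive lower bound on $\partial f_n/\partial u$ used in \cite{G}.

For $m\in\{2,3\}$, let $z=y^{(m-2)}$. Then $\dot z=F(\bar x_{m-1},x_m)$, where
\[
F=f_1\quad(m=2),\qquad F=\frac{\partial f_1}{\partial x_1}f_1+\frac{\partial f_1}{\partial x_2}f_2\quad(m=3).
\]
The extreme rates that the constraint on $x_m$ permits are
\[
F^-(t,\bar x_{m-1})=\min_{w\in I_m(t)}F(\bar x_{m-1},w),\qquad
F^+(t,\bar x_{m-1})=\max_{w\in I_m(t)}F(\bar x_{m-1},w).
\]

\begin{assumption}[Used for $m=2$]\label{a3}
The reference is strictly trackable: there is $a>0$ such that, whenever $t\ge0$ and $|y-y_d(t)|\le\zeta$,
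\[
-h_{11}(t)+a\le y\le h_{12}(t)-a,\qquad F^-(t,y)+a\le\dot y_d(t)\le F^+(t,y)-a .
\]
\end{assumption}

If these inequalities hold along $y=y_d(t)$, then they hold for all small $\zeta$ with a smaller $a$. With $a=0$ and $y=y_d(t)$, they are necessary for $y_d$ to be the output of a safe trajectory.

\begin{assumption}[Used for $m=3$]\label{a4}
\leavevmode
\begin{itemize}
\item[(i)] The bounds $h_{ij}$ are constant.
\item[(ii)] $\partial f_1/\partial x_2\ne0$ on $I_1\times I_2$, and $-h_{11}+a\le y_d\le h_{12}-a$ for some $a>0$.
\item[(iii)] (Slow motions.) There are $V>V_d$ and $A>A_d$ such that, for all $y\in I_1$ and $|v|\le V$, the equation $f_1(y,x_2)=v$ has a solution in the interior of $I_2$, at which $F^-\le-A$ and $F^+\ge A$.
\end{itemize}
\end{assumption}

For a constant reference, (iii) says that the output can rest at every level and can be accelerated from there in both directions. Nothing is assumed about the ability to brake at speeds above $V$.

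The goal is a controller that does not use the $f_i$ and achieves \eqref{con} and \eqref{track} from every feasible initial state.

\section{Main results}\label{s3}

Subsection~\ref{s31} describes the transformation, Subsection~\ref{s32} the controller and its guarantees, and Subsection~\ref{s33} the limits that apply to all controllers.

\subsection{Periodic transformation function}\label{s31}

Let $c=(h_{m2}-h_{m1})/2$ and $b=(h_{m1}+h_{m2})/2$. Define
\begin{equation}\label{xi}
\xi_m=\artanh\frac{x_m-c}{b},\qquad \xi_i=x_i\quad(m<i\le n).
\end{equation}
Up to the factor $b$, this is the unified transformation of \cite{G}. It is not applied to $x_1,\dots,x_{m-1}$, because these states are driven by bounded quantities. Instead, the desired value of $x_m$ is parametrized by a phase:
\begin{equation}\label{W}
W(t,\vartheta)=c(t)+b(t)\sin\vartheta .
\end{equation}
Every phase gives a point of $I_m(t)$. Every phase interval of length $2\pi$ contains a phase at which $F=F^-$ and one at which $F=F^+$. These unknown phases will act as barriers for $\vartheta$, so the controller never has to locate them.

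\subsection{Control design and convergence analysis}\label{s32}

Let $0<\ep<1$. We first define an estimate $\hat z$ of $z$ and a command $z_c$. For $m=2$, set
\begin{equation}\label{c2}
\hat z=y,\qquad z_c=y_d .
\end{equation}
For $m=3$, let $D=h_{11}+h_{12}$, assume without loss of generality that $\zeta\le D$, and put $s_0=\zeta/(2D)$. Normalize the error by the distance from the reference to the bound on the same side:
\[
s=\frac{y-y_d}{d},\qquad
d=\begin{cases}h_{12}-y_d,&y\ge y_d,\\ h_{11}+y_d,&y<y_d,\end{cases}
\qquad S(s)=\frac{s}{(s^2+s_0^2)^{1/4}} .
\]
Then set
\begin{equation}\label{c3}
\ep^4\dot q=y-q,\quad q(0)=y(0),\qquad \hat z=\dot q,\qquad z_c=(1-|s|)\dot y_d-k\,d\,S(s),
\end{equation}
where $k>0$ is small enough that
\begin{equation}\label{k}
V_1:=V_d+kD<V,\qquad A_1:=A_d+2kV_d+k^2D<A .
\end{equation}

In both cases, the phase and the first virtual control are generated by
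\begin{equation}\label{phase}
\ep^2\dot p=\hat z-p,\qquad
\ep^2\dot\varphi=\tanh\frac{\hat z-z_c}{\ep},\qquad
\alpha_{m-1}=\artanh\Big((1-\ep)\sin\Big(\frac{\dot p}{\ep}+\varphi\Big)\Big),
\end{equation}
with $p(0)=\hat z(0)$ and $\varphi(0)=0$. The signals $\dot q$ and $\dot p$ are read from the filter equations, and $\varphi$ is needed only modulo $2\pi$. Finally, with $N(\rho)=\rho\cos\rho$,
\begin{equation}\label{u}
e_i=\xi_i-\alpha_{i-1}-\mathrm{e}^{-t/\ep}\xi_i(0),\qquad
\alpha_i=N\Big(\artanh\frac{e_i}{\ep}\Big),\quad i=m,\dots,n,\qquad u=\alpha_n .
\end{equation}

\begin{remark}
The recursion \eqref{u} is a prescribed performance design \cite{BR}, with an oscillating function for unknown directions as in \cite{BIR}. The use of a periodic function of a measured performance plus a ramp comes from sliding mode extremum seeking, which was applied to braking in \cite{DO}. Choosing the instantaneously best input of an unknown plant is also the idea of myopic control \cite{Orn}. The function $S$ smooths the square-root surface of \cite{Lev}, and phase-plane comparison is classical in minimum-time control \cite{BDG}. What is added here is the continuous law \eqref{phase} with its uniform estimate (Lemma~\ref{lB}), and the determination of the depths at which such a law loses no feasible state.
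\end{remark}

\begin{theorem}\label{th1}
Let $m=2\le n$ and $T,\zeta>0$, and let Assumptions~\ref{a1}, \ref{a2} and \ref{a3} hold. Let $X_\delta$ be the set of initial states of trajectories that have margin $\delta$ on $[0,T]$ and satisfy $|y(T)-y_d(T)|\le\zeta-\delta$. For every $\delta>0$ there is $\ep_0>0$, independent of $f_m,\dots,f_n$, such that for all $\ep\le\ep_0$ and all $x(0)\in X_\delta$ the controller \eqref{c2}, \eqref{phase}, \eqref{u} has the following properties.
\begin{itemize}
\item[(1)] The solution exists for all $t\ge0$, and $x$, $u$ and the filter states are bounded.
\item[(2)] The tracking requirement \eqref{track} holds.
\item[(3)] The constraints \eqref{con} hold for all $t\ge0$.
\end{itemize}
Every feasible initial state belongs to some $X_\delta$.
\end{theorem}

\begin{theorem}\label{th2}
Let $m=3\le n$, let Assumptions~\ref{a1}, \ref{a2} and \ref{a4} hold, let $k$ satisfy \eqref{k}, and put
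\begin{equation}\label{T}
T=\frac DV+\frac{2V}{A}+\frac3k .
\end{equation}
Let $X_\delta$ be the set of initial states of trajectories that have margin $\delta$ on $[0,T]$. For every $\delta>0$ and $\zeta\in(0,D]$ there is $\ep_0>0$, independent of $f_m,\dots,f_n$, such that the controller \eqref{c3}, \eqref{phase}, \eqref{u} has properties (1)--(3) for all $\ep\le\ep_0$ and all $x(0)\in X_\delta$. Every viable initial state belongs to some $X_\delta$.
\end{theorem}

\noindent Proof. Both theorems are proved in Appendix~\ref{B}.

\medskip
The controller of Theorem~\ref{th1} contains neither $T$ nor $\zeta$. As $\ep\to0$, its settling time tends to the infimum over all safe inputs, whenever that infimum is finite. In Theorem~\ref{th2}, the single time \eqref{T} serves the whole viability kernel.

\begin{remark}
A plant-dependent threshold $\ep_0$ cannot be avoided in Theorem~\ref{th2}. Take $\dot x_1=g(x_1)x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with $|x_1|<1$, $|x_2|<2$, $|x_3|<1$ and $x(0)=(0,1,0)$. Let $g>0$ be smooth and equal to $1$ for $x_1\le1/4$. While $x_2>0$, the quantity $E=\int_0^{x_1}g^{-1}+x_2^2/2$ satisfies $\dot E=x_2(1+x_3)>0$, and it can be kept arbitrarily close to $E(0)=1/2$. Hence $x(0)$ is viable if $\int_0^1g^{-1}>1/2$. A given safe controller reaches $x_1=1/4$ with a value $E_1>1/2$ that does not depend on $g$. It therefore fails when $1/2<\int_0^1g^{-1}<E_1$.
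\end{remark}

\subsection{Sharpness of the constraint depth}\label{s33}

Finitely many plants with feasible initial states, all satisfying the hypotheses of one of the theorems above, can be kept safe by one controller: take the smallest $k$ and then the smallest $\ep_0$. The next theorem shows where even this consequence fails. The controller is allowed to know the list of candidate plants.

\begin{theorem}\label{th3}
Let $y_d=0$ and $n\ge m$. All plants below are smooth, satisfy Assumption~\ref{a2}, and have $\partial f_i/\partial x_{i+1}>0$ for all $i$.
\begin{itemize}
\item[(1)] Let $m\ge4$. For any positive constant bounds, any integer $M\ge2$ and any $\mu>0$, there are $M$ plants and a common initial state with the following properties. Each plant equals the integrator chain near $\{x_2=0\}$. Each has a safe trajectory with $|x_i|,|u|\le\mu$ and with $y=0$ for $t\ge3$. Every causal controller is safe for at most one of them.
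\item[(2)] Let $m=3$. There are constraints, of which only those on $x_1$ vary in time, and two plants satisfying Assumptions~\ref{a1} and \ref{a4}(ii),(iii), with a common initial state that is feasible for both when $T$ is large. No causal controller is safe for both.
\item[(3)] The conclusion of (2) also holds with constant bounds if Assumption~\ref{a4}(iii) is required only for $y$ near the reference.
\end{itemize}
\end{theorem}

\noindent Proof. See Appendix~\ref{C}.

\medskip
In (1), the successful trajectories may stay in an arbitrarily small part of the constraint set, so generous margins do not help. Randomization does not help either: conditioning on the random seed shows that, for one of the plants, the probability of safety is at most $1/M$.

\section{Examples}\label{s4}

Both examples are evaluated analytically.

\begin{example}\label{ex1}
Example~4.1 of \cite{G} is
\[
\dot x_1=x_1+x_2+x_2^2,\qquad \dot x_2=x_1x_2+u+0.1\sin u,\qquad y_d=0.1\sin(t/2),
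\]
with $h_{11}=0.5+0.3\sin t$, $h_{12}=0.6-0.2\sin t$ and $h_{21}=h_{22}=0.5+0.2\cos t$. Since $\dot x_1\ge x_1-1/4$, no initial state with $1/4<x_1(0)<0.6$ is viable. Thus the safety claim of \cite[Theorem~3.3]{G} fails for this plant if its approximation hypothesis is read on compact sets. On the whole constraint set that hypothesis cannot hold, because the function $f_1-\xi_2$ to be approximated there is unbounded.

Take $\zeta=0.05$. If $|y-y_d|\le\zeta$, then $|y|\le0.15$ and $|\dot y_d-y|\le0.162$. Also $F^-\le y-0.21$ and $F^+\ge y+0.39$. So Assumption~\ref{a3} holds with $a=0.04$, although $\partial f_1/\partial x_2$ changes sign inside the constraints.

Let $|x_1(0)|\le0.2$, $|x_2(0)|\le0.6$ and $T=1.1$. Holding $x_2=-1/2$ gives $y(T)<0.1$, and holding $x_2=1/2$ gives $y(T)>0.9$. Some intermediate constant gives $y(T)=0.1$ along a monotone path, and $|0.1-y_d(T)|<0.048$. A sufficiently short initial ramp in $x_2$ shows that this whole rectangle lies in $X_{0.001}$. By Theorem~\ref{th1}, one value of $\ep$ gives safety and accuracy $0.05$ from $t=1.1$ on, throughout the rectangle.

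From $x_1(0)=0.2$, no input achieves $T=1.08$, because $0.25-0.05\,\mathrm{e}^{1.08}-y_d(1.08)>0.051$. The simulation in \cite{G} reports the same accuracy from $t=5$, starting at $(0.2,-0.2)$. This comparison concerns time only and ignores control effort.
\end{example}

\begin{example}
With the same reference, consider
\[
\dot x_1=x_2,\quad \dot x_2=\tfrac12x_1+x_2^2+\sin3x_3,\quad \dot x_3=x_1x_2-x_4^3,\quad \dot x_4=x_3+u,
\]
subject to $|x_1|<1$, $|x_2|<2$ and $|x_3|<1$. Assumption~\ref{a4} holds with $V=1/2$ and $A=1/4$, and $k=0.2$ satisfies \eqref{k}. Theorem~\ref{th2} gives $T=23$ for every viable state and every accuracy. The strongest deceleration occurs at $x_3=-\pi/6$. Saturating $x_3$ at $-1$ would give $\sin 3x_3\approx-0.14$ in place of $-1$.
\end{example}

\section{Conclusions}\label{s5}

Under the stated assumptions, ignorance of the model costs no feasible initial state up to constraint depth two with time-varying bounds, and up to depth three with constant bounds. Both depths are maximal. For deeper constraints, a general guarantee must rest on more than the feasibility of the plant. The controller uses high gains and exact measurements, and its input may be large and oscillatory. Measurement noise and input limits have not been treated.

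\appendix

\section{Analysis of the controller}\label{A}

Let $m\in\{2,3\}$ and let $x(0)$ satisfy \eqref{con}. On the open set where \eqref{con} holds and all $|e_i|<\ep$, the closed loop is continuous in $t$ and locally Lipschitz in the state. Since $\dot p(0)=0$, all $\alpha_i(0)$ and $e_i(0)$ vanish. Let $[0,t_e)$ be the maximal interval of existence in this set.

\begin{lemma}\label{lA}
The signals $x$, $u$, $p$ and $q$ are bounded on $[0,t_e)$. If $t_e<\infty$, then one of $x_1,\dots,x_{m-1}$ tends to one of its bounds as $t\to t_e$.
\end{lemma}

\begin{proof}
On $[0,t_e)$, $\bar x_m$ and $\dot y$ are bounded. Hence the filter states are bounded together with their first two derivatives. As $|\dot\varphi|\le\ep^{-2}$, both $\alpha_{m-1}$ and $\dot\alpha_{m-1}$ are bounded.

\textbf{Step $i$ $(i=m,\dots,n)$.} Suppose that $\bar x_{i-1}$, $\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded. Since $|e_i|<\ep$, so are $\xi_i$ and $x_i$. For $i=m$ this keeps $x_m$ away from its bounds. We can therefore write
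\[
\dot e_i=\gamma_i(t)\,f_i\big(\bar x_i,\alpha_i+\Delta_i(t)\big)+R_i(t).
\]
Here $\gamma_i=\partial\xi_i/\partial x_i$ lies between positive constants, $R_i$ is bounded, $\Delta_n=0$, and $\Delta_i=e_{i+1}+\mathrm{e}^{-t/\ep}x_{i+1}(0)$ is bounded for $i<n$.

The function $N$ takes every real value on each open half-line. By Assumption~\ref{a2}, there are $\rho^-<0<\rho^+$ such that $\dot e_i<0$ whenever $\alpha_i=N(\rho^+)$, and $\dot e_i>0$ whenever $\alpha_i=N(\rho^-)$. Thus $\artanh(e_i/\ep)$, which starts at $0$, stays in $[\rho^-,\rho^+]$. It follows that $\alpha_i$, $\dot e_i$ and $\dot\alpha_i$ are bounded, which completes the step.

All $e_i$ stay away from $\pm\ep$, and $x_m$ stays away from its bounds. If $t_e<\infty$, the Lipschitz functions $x_1,\dots,x_{m-1}$ have limits at $t_e$. The solution could be continued if all these limits were interior.
\end{proof}

Put $\sigma=z-z_c$, and abbreviate $F^\pm(t,\bar x_{m-1}(t))$ to $F^\pm(t)$. Note that $F^-\le\dot z\le F^+$ on $[0,t_e)$. The next lemma says that almost all the available authority is used to reduce $|\sigma|$.

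\begin{lemma}\label{lB}
Fix $\delta>0$. There is $\kappa=\kappa(\ep)>0$, tending to $0$ with $\ep$ and otherwise depending only on $\delta$, $f_1,\dots,f_{m-1}$ and the bounds, with the following property for all small $\ep$. If $x_m(0)$ is at distance at least $\delta$ from its bounds and $[t_1,t_2]\subset[0,t_e)$, then
\begin{align}
\sigma\ge\kappa\text{ on }[t_1,t_2]&\ \Longrightarrow\ \int_{t_1}^{t_2}(\dot z-F^-)\,dt\le\kappa(1+t_2-t_1),\label{minus}\\
\sigma\le-\kappa\text{ on }[t_1,t_2]&\ \Longrightarrow\ \int_{t_1}^{t_2}(F^+-\dot z)\,dt\le\kappa(1+t_2-t_1).\label{plus}
\end{align}
\end{lemma}

\begin{proof}
Let $L$ bound $|F|,|f_1|,\dots,|f_{m-1}|$ on a compact box containing all the sets $I_1(t)\times\dots\times I_m(t)$. Define
\[
\nu=\hat z-z,\qquad r=\frac{z-p}{\ep^2},\qquad \vartheta=\frac r\ep+\varphi .
\]

\textbf{Step 1: filters.} For $m=2$, $\nu=0$. For $m=3$, $\dot\nu=-\nu/\ep^4-\dot z$ and $|\nu(0)|\le L$, so $|\nu|\le L\mathrm{e}^{-t/\ep^4}+L\ep^4$. In both cases,
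\[
\dot p=r+\nu/\ep^2,\qquad \ep^2\dot r=\dot z-\dot p,\qquad |r(0)|\le L/\ep^2 .
\]
For $\ep^2\le1/2$, variation of constants gives $|r|\le L+L\ep^2+(L\ep^{-2}+2L)\mathrm{e}^{-t/\ep^2}$. Hence, for small $\ep$ and $t\ge\sqrt\ep$,
\begin{equation}\label{filt}
|\nu|\le2L\ep^4\le\ep,\qquad |r|\le L+1,\qquad |\dot p-r|\le2L\ep^2 .
\end{equation}
The value $|\xi_m(0)|$ is bounded in terms of $\delta$ and the bounds, so also $|\xi_m-\alpha_{m-1}|\le2\ep$ for these $t$. Since $\tanh$ and $\sin$ are $1$-Lipschitz, we obtain $|x_m-W(t,\vartheta)|\le(3+2L)b\,\ep$.

\textbf{Step 2: phase equation.} Let $G(t,\theta)=F(\bar x_{m-1}(t),W(t,\theta))$, so that $\min_\theta G(t,\theta)=F^-(t)$. The function $F$ is uniformly continuous on the box. The functions $\bar x_{m-1}$, $b$ and $c$ have Lipschitz constants independent of $\ep$ and $x(0)$. Moreover, $\ep^3\dot\vartheta=\dot z-\dot p+\ep^3\dot\varphi$ and $|\ep^3\dot\varphi|\le\ep$. By Step~1, there is $\omega=\omega(\ep)\to0$ such that
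\begin{equation}\label{ph}
\big|\ep^3\dot\vartheta(\tau)-G(t,\vartheta(\tau))+r(\tau)\big|<\omega
\qquad\text{whenever }\sqrt\ep\le\tau\le t\le\tau+\sqrt\ep,\ t<t_e .
\end{equation}

\textbf{Step 3: the minimizing phase is a barrier.} Suppose that $\sigma\ge2\ep$ on $[t_1,t_2]$. Fix $t\in[t_1+2\sqrt\ep,t_2]$, and let $J=[t-\sqrt\ep,t]$. On $J$ we have $\hat z-z_c\ge\ep$, and so $\dot\varphi\ge1/(2\ep^2)$. Let $\theta_*$ minimize $G(t,\cdot)$ and put $r_*=F^-(t)+\omega$.

Consider an interval $[\tau_1,\tau_2]\subset J$ on which $r\ge r_*$. By \eqref{ph}, $\dot\vartheta<0$ at every time in this interval at which $\vartheta\in\theta_*+2\pi\mathbb Z$. So $\vartheta$ cannot cross these values upward, and $\vartheta(\tau_2)-\vartheta(\tau_1)\le2\pi$. Since $r=\ep(\vartheta-\varphi)$,
\begin{equation}\label{drop}
r(\tau_2)-r(\tau_1)\le2\pi\ep-\frac{\tau_2-\tau_1}{2\ep}.
\end{equation}
For small $\ep$ the interval cannot be all of $J$, because $|r|\le L+1$. If $r(t)>r_*$, apply \eqref{drop} from the last time in $J$ at which $r=r_*$. In every case, $r(t)\le F^-(t)+\omega+2\pi\ep$.

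\textbf{Step 4: integration.} The first $2\sqrt\ep$ units of time contribute at most $4L\sqrt\ep$ to the integral in \eqref{minus}. On the rest, use $\dot z=\dot p+\ep^2\dot r$, \eqref{filt} and Step~3. This gives
\[
\int_{t_1}^{t_2}(\dot z-F^-)\,dt\le4L\sqrt\ep+2(L+1)\ep^2+(\omega+2\pi\ep+2L\ep^2)(t_2-t_1).
\]
Thus \eqref{minus} holds with $\kappa=\omega+2\pi\ep+4L\sqrt\ep+2(L+1)\ep^2\ge2\ep$.

For \eqref{plus}, we have $\dot\varphi\le-1/(2\ep^2)$, and a maximizing phase cannot be crossed downward while $r\le F^+(t)-\omega$. The same argument applies with the inequalities reversed.
\end{proof}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{B}

The last sentence of each theorem holds because a safe trajectory has a positive margin on $[0,T]$ and \eqref{track} is strict. By Lemma~\ref{lA}, it remains to prove $t_e=\infty$ and \eqref{track}. Let $x^*$, with output $y^*$, be a trajectory showing that $x(0)\in X_\delta$. Every smallness requirement on $\kappa$ below is uniform on $X_\delta$ and does not involve $f_m,\dots,f_n$.

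\begin{proof}[Proof of Theorem~\ref{th1}]
Here $\sigma=y-y_d$, and $\delta\le\zeta$ since $X_\delta$ is nonempty. Let $\Lambda$ be a Lipschitz constant of $f_1$ in $y$ on the box, and hence of $F^\pm$. Choose $\ep$ so small that $\kappa<a$ and $\kappa(1+T)\mathrm{e}^{\Lambda T}\le\delta/4$. Put $\zeta'=\zeta-\delta/2$, so that $\zeta'\ge\kappa$.

\textbf{Step 1: reaching.} We claim that $|\sigma(t_0)|\le\zeta'$ for some $t_0\le T$ with $t_0<t_e$. Otherwise, by symmetry, assume that $\sigma>\zeta'$ on $[0,T]\cap[0,t_e)$. Since $\dot y^*\ge F^-(t,y^*)$,
\[
\dot y-\dot y^*\le\Lambda|y-y^*|+\big(\dot y-F^-(t,y)\big).
\]
By \eqref{minus} and Gronwall's inequality for the positive part of $y-y^*$, we get $y\le y^*+\delta/4$ on this interval. Thus $-h_{11}+a\le y_d<y\le h_{12}-3\delta/4$, and Lemma~\ref{lA} gives $t_e>T$. But then $\sigma(T)\le\zeta-3\delta/4<\zeta'$, a contradiction.

\textbf{Step 2: invariance.} Suppose that $\sigma$ reaches $\zeta$ after $t_0$. Then it passes from $\zeta'$ to $\zeta$ on some interval $[t_1,t_2]$ while staying in $[\zeta',\zeta]$. Assumption~\ref{a3} and \eqref{minus} give
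\[
\delta/2\le\kappa+(\kappa-a)(t_2-t_1)\le\delta/4,
\]
which is false. The value $-\zeta$ is excluded by \eqref{plus} in the same way. Hence $|\sigma|<\zeta$ on $[t_0,t_e)$. The output then stays at distance at least $a$ from its bounds, so $t_e=\infty$.
\end{proof}

Now let $m=3$. Replacing $x_2$ by $-x_2$ if necessary, assume that $\partial f_1/\partial x_2>0$ on $Q=I_1\times I_2$. By Assumption~\ref{a4}(iii), the compact set $\Sigma=\{\bar x_2\in Q:|f_1|\le V\}$ has a positive distance from the edges $x_2=-h_{21}$ and $x_2=h_{22}$. Decrease $\delta$ so that it does not exceed this distance.

Put $f_2^-=\min_{w\in I_3}f_2(\cdot,w)$, which is Lipschitz on $Q$. The \textbf{braking trajectory} $x^b$ solves
\[
\dot x_1^b=f_1(x^b),\qquad \dot x_2^b=f_2^-(x^b),\qquad x^b(0)=\bar x_2(0).
\]
Its velocity $v^b=f_1(x^b)$ satisfies $\dot v^b=F^-(x^b)$.

\begin{lemma}\label{lC}
Let $x(0)\in X_\delta$ and $v^b(0)>-V$. Let $t_b$ be the first time at which $v^b=-V$ or $x^b\in\partial Q$. Then $t_b\le D/V+2V/A$, and on $[0,t_b]$
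\begin{equation}\label{br}
x_1^b\le h_{12}-\delta,\qquad -h_{21}+\delta\le x_2^b\le h_{22}-\delta .
\end{equation}
In particular, $v^b(t_b)=-V$ or $x_1^b(t_b)=-h_{11}$.
\end{lemma}

\begin{proof}
We have $\dot v^b\le-A$ whenever $|v^b|\le V$. So the times with $v^b>V$ form an initial interval, of length at most $D/V$, and the remaining time is at most $2V/A$. The times with $v^b>0$ also form an initial interval, possibly empty.

Let $\tau>0$ belong to the latter interval. On $[0,\tau]$ the orbit is a $C^1$ graph $x_2=\beta(x_1)$ over $[y(0),x_1^b(\tau)]$, with $\beta'f_1=f_2^-$ on the graph. The output $y^*$ enters this range, because $\dot y^*(0)>0$. As long as it stays there, $\Delta=x_2^*-\beta(y^*)$ satisfies
\[
\dot\Delta\ge f_2^-(y^*,x_2^*)-\beta'(y^*)f_1(y^*,x_2^*)\ge-C|\Delta|
\]
for some constant $C$. Indeed, the middle expression is Lipschitz in $x_2^*$ and vanishes at $x_2^*=\beta(y^*)$. As $\Delta(0)=0$, we get $\Delta\ge0$, and hence $\dot y^*\ge f_1(y^*,\beta(y^*))>0$.

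Therefore $y^*$ reaches $x_1^b(\tau)$ no later than at time $\tau\le T$, and at that moment $x_2^*\ge x_2^b(\tau)$. The margin of $x^*$ gives both upper bounds in \eqref{br} at time $\tau$. The lower bound holds because $x^b(\tau)$ lies above the curve $f_1=0$, which is contained in $\Sigma$. Once $v^b\le0$, the point $x^b$ lies in $\Sigma$ and $x_1^b$ does not increase, so \eqref{br} persists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Here $\sigma=\dot y-z_c$ and $a\le d\le D$. Wherever $s\neq0$, we have $d\,\dot s=\dot y-(1-|s|)\dot y_d$, that is,
\begin{equation}\label{s}
\dot s=-kS(s)+\sigma/d .
\end{equation}
For $|s|\le1$ we have $|S|\le1$, $0<S'\le s_0^{-1/2}$ and $|SS'|\le1$. The function $t\mapsto z_c$ is Lipschitz. Where $s\ne0$,
\[
\dot z_c=(1-|s|)\ddot y_d-\operatorname{sgn}(s)\,\dot s\,\dot y_d-k\dot d\,S-k\,d\,S'\dot s,\qquad |\dot d|\le V_d .
\]
Almost everywhere on $\{s=0\}$, $\dot z_c=\ddot y_d$. With $C_1=V_d/a+ks_0^{-1/2}$, it follows that
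\begin{equation}\label{zc}
|z_c|\le V_1,\qquad |\dot z_c|\le A_1+C_1|\sigma|\quad\text{a.e.}
\end{equation}

\textbf{Step 1: reaching.} We show that $|\sigma(t_0)|\le\kappa$ for some $t_0<t_e$ with $t_0\le D/V+2V/A$. This is trivial if $|\sigma(0)|\le\kappa$. Suppose that $\sigma(0)>\kappa$. The other case is its mirror image under $\bar x_2\mapsto-\bar x_2$, with \eqref{plus} in place of \eqref{minus}.

Let $[0,t_0)$ be the maximal subinterval of $[0,t_e)$ starting at $0$ on which $\sigma>\kappa$. On it, $\dot y>-V_1$. By \eqref{s}, $s$ increases whenever it is negative, so $1+s\ge\min\{1+s(0),1\}\ge\delta/D$. Thus
\begin{equation}\label{low}
\dot y>-V_1,\qquad y\ge-h_{11}+a\delta/D\qquad\text{on }[0,t_0).
\end{equation}
Moreover, $\dot z-F^-=(\partial f_1/\partial x_2)(\dot x_2-f_2^-)\ge0$, and $\partial f_1/\partial x_2$ has a positive minimum on $Q$. By \eqref{minus}, the bound on $t_b$ and Gronwall's inequality,
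\[
|\bar x_2(t)-x^b(t)|\le C_2\kappa\qquad\text{for }t<\min\{t_0,t_b\},
\]
where $C_2$ does not depend on $x(0)$ or $\ep$.

If $t_b\le t_0$, then for small $\kappa$ the limit $t\to t_b$ in \eqref{low} contradicts both alternatives at the end of Lemma~\ref{lC}. Hence $t_0<t_b$. For $C_2\kappa\le\delta/2$, \eqref{br} and \eqref{low} keep $\bar x_2$ in a compact subset of the interior of $Q$ on $[0,t_0)$. By Lemma~\ref{lA}, $t_0<t_e$, and so $\sigma(t_0)=\kappa$.

\textbf{Step 2: invariance.} Let $\kappa$ be so small that $V_1+3\kappa\le V$ and $A_1+(3C_1+1)\kappa\le A$. Suppose that $\sigma$ passes from $\kappa$ to $3\kappa$ on $[t_1,t_2]$ while staying in $[\kappa,3\kappa]$. Then $|\dot y|\le V$ there, so $F^-\le-A$. By \eqref{minus} and \eqref{zc},
\[
2\kappa\le\kappa+(\kappa-A+A_1+3C_1\kappa)(t_2-t_1)\le\kappa,
\]
which is false. The value $-3\kappa$ is excluded in the same way. Hence $|\sigma|<3\kappa$ and $\bar x_2\in\Sigma$ on $[t_0,t_e)$. In particular, $x_2$ stays away from its bounds.

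\textbf{Step 3: convergence.} For small $\kappa$, $t\ge t_0$ and $|s|\ge s_0$, equation \eqref{s} gives
\[
\frac{d}{dt}|s|\le-2^{-1/4}k|s|^{1/2}+\frac{3\kappa}{a}\le-\frac{2k}{3}|s|^{1/2}.
\]
Thus $|s|\le\max\{|s(t_0)|,s_0\}<1$. So $y$ also stays away from its bounds, and $t_e=\infty$. The same inequality shows that $|s|\le s_0$ for $t\ge t_0+3/k$. Therefore $|y-y_d|\le Ds_0<\zeta$ for all $t\ge T$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{C}

By causality and uniqueness, a controller produces the same trajectory on two plants as long as the state stays in a region where they agree. All equations not displayed below are $\dot x_i=x_{i+1}$.

\begin{proof}[Proof of (1)]
\textbf{Step 1: the successful trajectories.} Choose a smooth $\varrho\ge0$ that equals $t$ on $[0,1]$, is nondecreasing and then nonincreasing, and vanishes for $t\ge3$. Put
\[
Y_j=v_0\Big(\varrho+\frac jM\varrho^{\,n}\Big),\qquad j=1,\dots,M .
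\]
For small $v_0>0$, these are outputs of safe trajectories of the integrator chain with $|x_i|,|u|\le\mu$. All of them start at $(0,v_0,0,\dots,0)$.

Let $H$ be the largest of the bounds on $x_1$ and $x_m$. Choose $t_*\in(0,1]$ with $Ht_*^{m-2}/(m-2)!\le v_0/2$, and put $\ell=v_0t_*/4$. For $t\le1$ write $\dot Y_j=\beta_j(Y_j)$. The function $\beta_j$ is smooth near $[\ell,2\ell]$. If $\tau_j$ is the first time at which $Y_j=\ell$, then $\beta_j(\ell)=v_0+n(\ell/\tau_j-v_0)$. Since $\tau_j$ decreases strictly with $j$, the numbers $\beta_j(\ell)$ are distinct. Let $2\eta$ be the least gap between them.

\textbf{Step 2: the plants.} Let $\chi_1\ge0$ be smooth and positive exactly on $(\ell,2\ell)$. Let $\chi_2\ge0$ be smooth, zero on $(-\infty,v_0/4]$ and one on $[v_0/2,\infty)$. With a constant $K>0$, plant $j$ has
\[
\dot x_{m-1}=x_m+\psi_j(x_1,x_2),\qquad \psi_j=K\chi_1(x_1)\chi_2(x_2)\big(x_2-\beta_j(x_1)\big)^2 .
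\]
The output $Y_j$ crosses $(\ell,2\ell)$ upward along the graph of $\beta_j$, and returns with nonpositive speed. So $\psi_j$ vanishes along it, and $Y_j$ is a trajectory of plant $j$ for every $K$.

\textbf{Step 3: safety determines the speed at $y=\ell$.} Take any safe trajectory of plant $j$ from the given state. Below, $C$ denotes constants independent of $K$ and of the trajectory. Since $y^{(m-1)}=x_m+\psi_j\ge-H$, we have $x_2\ge v_0/2$ on $[0,t_*]$. Hence $y$ crosses $[\ell,2\ell]$ by time $t_*$, along a graph $x_2=\beta(x_1)$. Taylor's formula gives
\[
H>y(2)=2v_0+\int_0^2\frac{(2-t)^{m-2}}{(m-2)!}\,(x_m+\psi_j)\,dt,
\]
so $\int_0^1\psi_j\,dt\le C$. It follows that $|x_{m-1}|\le C$ on $[0,1]$. Because $m\ge4$, this bounds both $x_2$ and $x_3$ on $[0,1]$. Consequently,
\[
|\beta'|=|x_3/x_2|\le C,\qquad \int_\ell^{2\ell}\chi_1\,(\beta-\beta_j)^2\,dx_1\le C/K .
\]
If $|\beta(\ell)-\beta_j(\ell)|\ge\eta$, the first estimate bounds this integral below by a positive constant independent of $K$. So, for large $K$ and every $j$, safety of plant $j$ forces $|\beta(\ell)-\beta_j(\ell)|<\eta$.

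The plants agree for $x_1\le\ell$. Hence a given controller arrives at $y=\ell$ with the same speed on all of them, and this speed is within $\eta$ of at most one $\beta_j(\ell)$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $\dot x_1=g_\pm(x_1)x_2$, where $g_\pm$ are smooth, take values in $[1/4,4]$, equal $1$ for $x_1\le-1/2$, and satisfy $\int_{-1}^0g_\pm^{-1}=1\pm1/4$. Impose $|x_2|<2$ and $|x_3|<1/2$. Start at $(-1,1,0,\dots,0)$, and put $\gamma=1/40$. The variable $Z=\int_{-1}^{x_1}g_\pm^{-1}$ satisfies $\ddot Z=x_3$, so
\begin{equation}\label{Z}
\Big|Z(1)-\Big(1\pm\frac14\Big)\Big|=\int_0^1(1-t)\Big(\frac12\mp x_3\Big)dt .
\end{equation}

For each plant, choose a smooth admissible $x_3$, flat at $t=0$ and so close to $\pm1/2$ on most of $[0,1]$ that $|y(1)|\le\gamma/2$. Continue it so as to brake and return to rest at $y=0$, with $|x_2|<2$. Both outputs are bounded and Lipschitz. Hence $|y|\le(\gamma+B\tanh|t-1|)/2$ for some $B$. They are therefore safe for
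\[
h_{11}(t)=h_{12}(t)=\big(\gamma^2+B^2\tanh^2(t-1)\big)^{1/2}.
\]
Assumptions~\ref{a1} and \ref{a4}(ii) hold. Since $F=g_\pm g_\pm'x_2^2+g_\pm x_3$, so does \ref{a4}(iii), uniformly in $t$, for small $V$ and $A$.

Suppose that one controller is safe for both plants. Then $|y(1)|<\gamma$, so both integrals in \eqref{Z} are less than $4\gamma$. On $[0,1/4]$ we have $x_1<-1/2$, so $x_3$ is the same for both plants there. The integrands are nonnegative, and adding them over $[0,1/4]$ gives $7/32<8\gamma=1/5$, which is false.
\end{proof}

\begin{proof}[Proof of (3)]
Let $\psi\ge0$ be smooth and supported in $[10,10.1]$, with integral $15$. Take
\[
\dot x_1=-x_1+x_2/10,\qquad \dot x_2=x_3\pm\psi(x_1),
\]
with $|x_1|<100$, $|x_2|<1$, $|x_3|<1$ and $x(0)=(50,0,\dots,0)$. Assumption~\ref{a4}(i),(ii) holds, and (iii) holds for $|y|\le0.04$ with $V=A=0.04$.

Every safe trajectory reaches $x_1=10.1$ later than $t=1.5$, and crosses the support of $\psi$ once, at a speed between $9.9$ and $10.2$. During the crossing, the term $\pm\psi$ changes $x_2$ by an amount of modulus between $1.47$ and $1.52$, while $x_3$ changes it by less than $0.011$. Safety therefore requires $x_2<0$ at entry for the plus sign, and $x_2>0$ for the minus sign. The plants agree up to entry, so no causal controller is safe for both.

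The initial state is feasible for each plant when $T$ is large. Bring $x_2$ to $\mp0.9$ by $t=1.5$, keep $x_3=0$ until the crossing is over, and then bring $x_2$ to $0$. The output then tends to $0$.
\end{proof}

\end{document}
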